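\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Robust Distributed Learning:\\ When Is the Slowdown near the Breakdown Point Unavoidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $(G,B)$-gradient dissimilarity, learning with $f$ Byzantine workers out of $n$ is possible only if the margin $\delta=1-fB^2/(n-2f)$ is positive. As the margin shrinks, the known convergence rates deteriorate by a factor $1/\delta$. Allouah, Guerraoui, Gupta, Pinot and Rizk asked whether this slowdown is inherent. We show that the answer differs for each of the three loss classes they consider. For smooth non-convex losses the slowdown is \emph{multiplicative}: the optimal number of rounds is $\Theta(L\Delta/(\delta\eps))$. For Polyak-{\L}ojasiewicz losses it is \emph{additive}: it can be removed from the linear rate, but reaching the optimal error costs a further $L/(\mu\delta)$ rounds, up to a factor $\log(1/\delta)$. For strongly convex losses it \emph{disappears}: an order-optimal error is reached in a number of rounds that does not depend on $B$. The lower bounds hold for all randomized first-order algorithms and need only data poisoning. The upper bounds rest on a structural fact: a round in which the server cannot find a good descent direction almost identifies the honest workers, up to two possibilities.
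\end{abstract}

\section{Introduction}

A distributed learning algorithm is robust if it trains a good model even though some machines, called \emph{Byzantine}, send arbitrary messages. When the honest machines hold heterogeneous data, robustness has a price. Allouah et al.~\cite{source} identified two unavoidable parts of this price: a residual error, and a \emph{breakdown point} below $1/2$ for the fraction of Byzantine machines.

Their analysis exhibits a third part. Robust gradient descent becomes arbitrarily slow as the Byzantine fraction approaches the breakdown point. They left open whether every algorithm must suffer in this way, and the same factor appears in later analyses~\cite{gaucher,ruan}. This paper answers their question. We describe the setting in Section~\ref{sec:setting} and summarize the results in Section~\ref{sec:contrib}.

\subsection{Robust distributed learning near the breakdown point}\label{sec:setting}

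A server communicates with $n$ workers, of which $f$ are Byzantine, with $0<f<n/2$. The other $h=n-f$ workers form a fixed, unknown set $\cH$. Each honest worker $i$ holds a differentiable loss $\loss_i:\R^d\to\R$, and the server wishes to minimize $\loss_\cH=\frac1h\sum_{i\in\cH}\loss_i$. We use the heterogeneity model of~\cite{scaffold,source}.

\begin{assumption}[$(G,B)$-gradient dissimilarity]\label{asp}
For all $\theta\in\R^d$,
\[
\frac1h\sum_{i\in\cH}\norm{\nabla\loss_i(\theta)-\nabla\loss_\cH(\theta)}^2\le G^2+B^2\norm{\nabla\loss_\cH(\theta)}^2 .
\]
\end{assumption}

With $\mu$ denoting the strong convexity or Polyak-{\L}ojasiewicz (PL) constant of $\loss_\cH$, we write
\[
\kappa=\frac{f}{n-2f},\qquad \delta=1-\kappa B^2,\qquad \zeta=\sqrt\kappa\,G,\qquad \eps_*=\frac{\zeta^2}{\mu\delta}.
\]
We call $\delta$ the \emph{margin}. It is positive exactly when $f/n$ is below the breakdown point $1/(2+B^2)$, which we assume throughout. By~\cite[Theorem~1]{source}, no algorithm can guarantee an optimization error below $\eps_*/8$.

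\subsection{Our contributions}\label{sec:contrib}

Table~\ref{tab} summarizes the results. Here $L$ is the smoothness constant, $\Delta$ bounds the initial error, and $\eps$ is the target.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Global loss & Analysis of~\cite{source} & Upper bound here & Lower bound here\\
\midrule
Non-convex & $\frac{L\Delta}{\delta\eps}$ & $\frac{L\Delta}{\delta\eps}$ & $\frac{L\Delta}{\delta\eps}$\\
PL & $\frac{L}{\mu\delta}\log\frac\Delta\eps$ & $\frac L\mu\log\frac\Delta\eps+\frac{L}{\mu\delta}\log\frac1\delta$ & $\frac{L}{\mu\delta}$\\
Strongly convex & $\frac{L}{\mu\delta}\log\frac\Delta\eps$ & $\frac L\mu\log\frac{\mu\Delta}{\kappa G^2}$ & \\
\bottomrule
\end{tabular}
\caption{Number of rounds for small $\delta$, up to absolute constants. The last two rows are for $G>0$ and the order-optimal error $\eps=16\eps_*$.}\label{tab}
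\end{table}

\textbf{The slowdown is inherent without convexity.} For non-convex losses, every randomized first-order algorithm loses the full factor $1/\delta$. This holds even with $G=0$, three workers, and an adversary that only replaces one local loss.

\textbf{A second threshold under the PL inequality.} Every error above a constant multiple of $\eps_*/\delta$ is reached at the Byzantine-free linear rate. Smaller errors $\eps\ge\eps_*$ require $\Omega\big(\frac L\mu\cdot\frac{\eps_*}{\delta\eps}\big)$ rounds. Thus $\eps_*$ determines which errors can be reached, and $\eps_*/\delta$ determines which can be reached quickly.

\textbf{No slowdown under strong convexity.} We reach an order-optimal error at the linear rate of ordinary gradient descent, however small the margin. Only the global loss needs to be convex. The PL and strongly convex classes, which share one analysis in~\cite{source}, are therefore separated by a factor of order $1/\delta$, up to a logarithm, at a fixed condition number.

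\textbf{Proof techniques.} Our algorithms use the fact that the Byzantine workers are the same in every round. To hide all good descent directions even once, they must reveal that $\cH$ is close to one of two known sets. For the lower bounds, we build two indistinguishable global losses for which a \emph{common} solution is hard to find. In the PL case each loss is easy to minimize alone. The main difficulty is to construct a well-conditioned PL function whose minimizers form a long, hidden corridor.

\subsection{Paper outline}
Section~\ref{sec:def} defines the complexity measures. Section~\ref{sec:prev} explains why earlier approaches do not decide the question. Sections~\ref{sec:lower} and~\ref{sec:upper} present the lower and upper bounds, whose complete proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Formal definitions}\label{sec:def}

A function $F$ is \emph{$L$-smooth} if $\nabla F$ is $L$-Lipschitz. It is \emph{$\mu$-PL} if $2\mu(F-\min F)\le\norm{\nabla F}^2$, and \emph{$\mu$-strongly convex} if $F-\frac\mu2\norm{\cdot}^2$ is convex. Strong convexity implies PL. We assume that $\mu\le L$, that $\loss_\cH$ is $L$-smooth, and that $\loss_\cH(\theta_0)-\min\loss_\cH\le\Delta$ at $\theta_0=0$. The server knows all these parameters.

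In one \emph{round}, the server sends a point to each worker, and each honest worker returns the value and gradient of its loss at that point. The server may randomize, use all past messages and their senders, and perform any computation.

\begin{definition}[Round complexity]
$T_{\rm nc}(\eps)$ is the least number of rounds in which some algorithm returns $\hat\theta$ with $\norm{\nabla\loss_\cH(\hat\theta)}^2\le\eps$ with probability at least $2/3$. This is required in every dimension, for all losses as above satisfying Assumption~\ref{asp}, and against every Byzantine behavior. We define $T_{\rm PL}(\eps)$ and $T_{\rm sc}(\eps)$ likewise for $\mu$-PL and $\mu$-strongly convex $\loss_\cH$, with the goal $\loss_\cH(\hat\theta)-\min\loss_\cH\le\eps$.
\end{definition}

Suppose that the server broadcasts one point and receives the vectors $x_1,\dots,x_n$ as gradients. For a set $S$ of $h$ workers, let
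\[
g(S)=\frac1h\sum_{i\in S}x_i,\qquad \sigma^2(S)=\frac1h\sum_{i\in S}\norm{x_i-g(S)}^2 .
\]

\begin{definition}[Consistency]
A set $S$ of $h$ workers is \emph{consistent} in a round if $\sigma^2(S)\le G^2+B^2\norm{g(S)}^2$. The distance between two sets of $h$ workers is $\dist(S,S')=|S\setminus S'|/f\in[0,1]$.
\end{definition}

The set $\cH$ is consistent in every round. We write $a_+=\max\{a,0\}$ and $\ln_+a=\ln\max\{a,1\}$.

\section{Limits of previous approaches to the slowdown}\label{sec:prev}

An aggregation rule is \emph{$(f,\kappa')$-robust}~\cite{mixing} if its output $R$ satisfies $\norm{R-g(S)}^2\le\kappa'\sigma^2(S)$ for every set $S$ of $h$ workers. This forces $\kappa'\ge\kappa$~\cite{mixing}. To work arbitrarily close to the breakdown point, we need a rule attaining equality. We use the following elementary one as a tool.

\begin{lemma}\label{lem:agg}
There is an $(f,\kappa)$-robust rule. Its output $R$ satisfies, for every consistent $S$,
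\begin{equation}\label{eq:agg}
\norm{R-g(S)}^2\le\zeta^2+(1-\delta)\norm{g(S)}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $d=1$. By Cauchy--Schwarz, the mean of the $x_i$ over a subset $I\subseteq S$ is within $\sqrt{(h-|I|)/|I|}\,\sigma(S)$ of $g(S)$. Since $|S\cap S'|\ge n-2f$, the intervals $g(S)\pm\sqrt\kappa\,\sigma(S)$ intersect pairwise. Their smallest right endpoint therefore lies in all of them. For $d>1$, apply this rule to each coordinate and add the squared errors.
\end{proof}

\emph{Robust D-GD} iterates $\theta_{t+1}=\theta_t-R_t/L$. With this rule, \cite[Theorem~2]{source} gives
\begin{equation}\label{eq:dgd}
\frac1T\sum_{t<T}\norm{\nabla\loss_\cH(\theta_t)}^2\le\frac{\zeta^2}{\delta}+\frac{2L\Delta}{\delta T},
\qquad
\loss_\cH(\theta_T)-\min\loss_\cH\le\frac{\eps_*}{2}+e^{-\mu\delta T/L}\Delta,
\end{equation}
where the second bound assumes PL.

\begin{observation}
The factor $\delta$ in the linear rate of robust D-GD is attained on a one-dimensional quadratic, whichever robust rule is used.
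\end{observation}
\begin{proof}
Let $\loss_\cH=\mu\theta^2/2$ and $a=1-\sqrt{1-\delta}\le\delta$. Give $n-2f$ honest workers the loss $a\loss_\cH$, and the other $f$ the loss $(a+\frac hf(1-a))\loss_\cH$. Assumption~\ref{asp} holds with $G=0$. If the Byzantine workers copy the first group, then $h$ messages coincide, and every robust rule returns that message. Hence $\theta_{t+1}=(1-a\mu/L)\theta_t$.
\end{proof}

This example concerns one algorithm only, and a longer step would solve it. Nor can the question be decided by treating~\eqref{eq:agg} as an inexact gradient oracle, as in~\cite{gaucher}. The server receives $n$ labeled vectors, and $h$ of them are gradients of functions that never change. A lower bound must respect this structure, and an algorithm can exploit it.

\section{Fundamental limits on the speed of robust learning}\label{sec:lower}

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ such that the following holds for all $0<f<n/2$ and $G,B\ge0$ with $0<\delta\le1/8$.
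\begin{enumerate}
\item If $0<\eps\le L\Delta/C$, then
\[
T_{\rm nc}(\eps)\ge\frac1C\cdot\frac{L\Delta}{\delta\eps}.
\]
\item If $G>0$, $L\ge C\mu$, $\Delta\ge5\eps$ and $\eps_*\le\eps\le\eps_*/(C\delta)$, then
\[
T_{\rm PL}(\eps)\ge\frac1C\cdot\frac L\mu\cdot\frac{\eps_*}{\delta\eps}.
\]
\end{enumerate}
Both bounds hold even if every Byzantine worker answers according to a fixed smooth loss.
\end{theorem}

\begin{proof}[Sketch of proof]
Given three functions $F_+,F_-,N$, assign the losses
\begin{equation}\label{eq:workers}
N\ \ (n-2f\text{ workers}),\qquad N+\tfrac hf(F_\pm-N)\ \ (f\text{ workers for each sign}).
\end{equation}
In scenario $\pm$, the honest workers are the first group and the group with that sign. The global loss is then $F_\pm$, and the honest gradients have variance $\norm{\nabla F_\pm-\nabla N}^2/\kappa$. So Assumption~\ref{asp} is equivalent to
\begin{equation}\label{eq:valid}
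\norm{\nabla F_\pm-\nabla N}^2\le\zeta^2+(1-\delta)\norm{\nabla F_\pm}^2 .
\end{equation}
The messages are identical in both scenarios, so the output must be good for both $F_+$ and $F_-$.

We let the two losses disagree about one coordinate $t$. They can be reconciled only by decreasing a function $\Phi$ of the other coordinates, which requires discovering hidden directions one at a time. Condition~\eqref{eq:valid} allows the slope of $\Phi$ to be $\sqrt\delta$ times the slope in $t$, and this makes the search $1/\delta$ times longer.

In the non-convex case, the losses oscillate in $t$ like a sine and a cosine. In the PL case, they pull $t$ in opposite directions. There is then an additional obstacle: \eqref{eq:valid} forces $\norm{\nabla N}\le\zeta$ at every minimizer of $F_\pm$, whereas $\Phi$ is very steep in places. We add a PL penalty that vanishes only on a corridor where $\nabla\Phi$ is bounded, and that does not reveal where the corridor leads.
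\end{proof}

\textbf{Tightness in the non-convex case.} Apply Markov's inequality to a uniformly random iterate in~\eqref{eq:dgd}. Together with Theorem~\ref{th:lower}, this gives $T_{\rm nc}(\eps)=\Theta(L\Delta/(\delta\eps))$ for $\delta\le1/8$ and all positive $\eps\in[6\zeta^2/\delta,\,L\Delta/C]$. Robust D-GD is thus optimal in speed as well as in error.

\textbf{Comparison with prior work.} The lower bounds of~\cite{bucketing,source} concern the error. We borrow their two-scenario argument. Ruan et al.~\cite{ruan} bound the error of robust SGD from below. Shi et al.~\cite{shi} prove oracle complexity lower bounds for aggregation-based methods with $B=0$, where $\delta=1$. We know of no earlier lower bound on the round complexity that grows as the margin vanishes. Hidden chains of coordinates and random rotations are due to~\cite{woodworth,carmon}, and our chain adapts that of Carmon et al.~\cite{carmon}. Yue et al.~\cite{yue} used chains for Byzantine-free PL minimization. The corridor penalty and the coupling of two losses are the new ingredients.

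\section{Upper bounds that avoid the slowdown}\label{sec:upper}

\subsection{What an ambiguous round reveals}

Two facts about a single round drive the algorithm. Their constants do not depend on $n$, $f$, $d$ or $\delta$.

\begin{proposition}[Descend or identify]\label{prop:dich}
For every $\eta>0$ there is $c\in(0,1/4]$ such that, for any messages $x_1,\dots,x_n$, at least one of the following holds.
\begin{enumerate}
\item[(a)] Some unit vector $v$ satisfies $\ip{v}{g(S)}\ge c\norm{g(S)}$ for all consistent $S$ with $\norm{g(S)}>\zeta/c$.
\item[(b)] There are two sets $S_1,S_2$ such that every consistent set is within distance $\eta$ of one of them.
\end{enumerate}
\end{proposition}

Because $\cH$ does not change, one occurrence of (b) leaves only two clusters of candidates for the rest of the execution. Within each cluster, the gradient is known up to a small relative error.

To reconcile the two clusters, we will minimize the sum of their losses. The two gradients may then almost cancel, so an error that is small relative to each of them is not enough. The second fact is that the error is also small relative to their \emph{sum}.

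\begin{proposition}[Stability under cancellation]\label{prop:pair}
There is an absolute constant $\eta_0>0$ such that, if $S_1,S_2,S'$ are consistent and $\dist(S',S_1)\le\eta_0$, then
\[
\norm{g(S')-g(S_1)}\le\tfrac14\big(\norm{g(S_1)+g(S_2)}+\zeta\big).
\]
\end{proposition}

\subsection{Algorithm and convergence analysis}

Let $c$ be given by Proposition~\ref{prop:dich} for $\eta=\eta_0/2$. The subroutine $\textsc{Descend}(\cC,\cC',\tau)$ takes two families of sets and a number $\tau>0$. It starts at $\theta_0$ and runs for
\[
T_\tau=\Big\lceil\frac{4L}\mu\ln_+\frac{\mu\Delta}{\tau^2}\Big\rceil+\Big\lceil\frac{8L}\mu\Big\rceil
\]
rounds. In each round it broadcasts $\theta$, picks any plausible sets $S\in\cC$ and $S'\in\cC'$, and updates
\[
\theta\leftarrow\theta-p/L,\qquad p=\tfrac12\big(g(S)+g(S')\big).
\]
It aborts if either family has no plausible set.

A set is \emph{plausible} if it has been consistent in every round of the current call. In the strongly convex case we require more. Its vectors $g(S)$ must be the gradients, at the points broadcast in this call, of some $L$-smooth $\mu$-strongly convex $F$ with $F(\theta_0)-\min F\le\Delta$. The interpolation conditions of~\cite{taylor} give a finite test for this. The set $\cH$ is always plausible.

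\begin{algo}\label{alg}
If $\delta>c^2$, run robust D-GD. Otherwise proceed as follows.

\emph{Phase 1.} For $t=0,1,\dots$, let $\Delta_t=(1-\frac{c^2\mu}{2L})^t\Delta$. If $\Delta_t\le\eps$, return $\theta_t$. Otherwise broadcast $\theta_t$. If alternative (a) holds, set $\theta_{t+1}=\theta_t-\frac cL\sqrt{\mu\Delta_t}\,v$. If not, take $S_1,S_2$ from alternative (b), set $\cC_j=\{S:\dist(S,S_j)\le\eta_0/2\}$, and go to Phase~2.

\emph{Phase 2, PL case.} Let $\tau^2=\max\{2\zeta^2,\mu\delta^2\eps/32\}$. Call $\textsc{Descend}(\cC_j,\cC_j,\tau)$ for $j=1,2$. Among the points broadcast, select one where the aggregate $R$ of Lemma~\ref{lem:agg} had the smallest norm. Return it if $\eps\ge64\eps_*/\delta$. Otherwise run robust D-GD from it for $\lceil\frac{L}{\mu\delta}\ln\frac{128\eps_*}{\delta\eps}\rceil$ rounds and return the last iterate.

\emph{Phase 2, strongly convex case.} Let $\tau^2=\mu\delta\eps/8$ and call $\textsc{Descend}(\cC_1,\cC_2,\tau)$. If one family runs out of plausible sets, call the subroutine again with the other family in both positions. Return a point of the completed call where $\norm p$ was smallest.
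\end{algo}

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that the following holds for all $0<f<n/2$, $\delta>0$ and $0<\eps\le\Delta$.
\begin{enumerate}
\item If $\eps\ge\eps_*$, then
\[
T_{\rm PL}(\eps)\le C\,\frac L\mu\left(\ln\frac{2\Delta}{\delta\eps}+\frac1\delta\ln_+\frac{128\,\eps_*}{\delta\eps}\right).
\]
\item If $\eps\ge16\eps_*$, then
\[
T_{\rm sc}(\eps)\le C\,\frac L\mu\ln\frac{2\Delta}{\delta\eps}.
\]
\end{enumerate}
Algorithm~\ref{alg} attains these bounds. It is deterministic, always succeeds, and uses no loss values.
\end{theorem}

\textbf{Tightness of the result.} In the PL case, the term $\frac L\mu\ln\frac\Delta\eps$ is already necessary for deterministic first-order methods without Byzantine workers~\cite{yue}. When $\eps$ is a constant multiple of $\eps_*$, the second term matches Theorem~\ref{th:lower} up to a factor $\ln(1/\delta)$. That term vanishes for $\eps\ge128\eps_*/\delta$, and hence for every $\eps$ when $G=0$. Theorem~\ref{th:lower} shows that a polynomial slowdown persists at every error $\eps_*/\delta^a$ with $0\le a<1$.

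In the strongly convex case, $\eps=16\eps_*$ gives $\delta\eps=16\kappa G^2/\mu$. The bound then does not involve $B$ at all.

\textbf{Comparison with prior work.} The rates of~\cite{source,ruan} contain the factor $1-\kappa'B^2$, where $\kappa'$ is the coefficient of the aggregation rule. The accelerated methods of~\cite{shi,gaucher} have a better dependence on $L/\mu$. They achieve it for $B=0$ and for $\kappa'B^2=O(\sqrt{\mu/L})$ respectively, which is far from the breakdown point. Worker histories were used in~\cite{alistarh,history} to control stochastic noise, whereas our gradients are exact. We also build on exhaustive search over subsets~\cite{liu}, on keeping several hypotheses as in list-decodable learning~\cite{charikar}, and on common descent directions from multi-objective optimization~\cite{fliege}.

\section{Conclusion and future work}

Near the breakdown point, the slowdown multiplies the number of rounds for non-convex losses, adds to it for PL losses, and can be avoided for strongly convex losses.

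Three questions remain. First, the PL bounds differ by a factor $\ln(1/\delta)$ at the optimal error, and by more for errors strictly between $\eps_*$ and $\eps_*/\delta$. Second, Algorithm~\ref{alg} enumerates $\binom nf$ sets and has large constants, so it bounds communication but is not computationally efficient. Third, we have not optimized the dependence on $L/\mu$ in the strongly convex case.

\appendix
\section*{Organization of the Appendix}
Appendix~\ref{app:lower} proves Theorem~\ref{th:lower}. Appendix~\ref{app:upper} proves Propositions~\ref{prop:dich} and~\ref{prop:pair} and Theorem~\ref{th:upper}. The two appendices are independent. The letter $C$ denotes an absolute constant that may change between occurrences, and $O(\cdot)$ hides only absolute constants.

\section{Proof of Theorem~\ref{th:lower}: Lower Bounds}\label{app:lower}

\subsection{Proof outline}

Both instances are built from the following pair of functions.

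\begin{lemma}\label{lem:hard}
There is an absolute constant $C_0\ge1$ with the following property. For all integers $J,n\ge1$ and every $\nu>0$, there are a dimension $d$ and a random pair $(\Phi,\Psi)$ of $C_0$-smooth functions on $\R^d$ such that every realization satisfies
\begin{enumerate}
\item[(H1)] $0\le\Phi\le J$, \ $\Psi(0)=0$, and $0\le\Psi\le\norm{\nabla\Psi}^2$;
\item[(H2)] $\norm{\nabla\Phi}\le C_0+\frac12\norm{\nabla\Psi}$ and $\ip{\nabla\Phi}{\nabla\Psi}\ge-\frac18\norm{\nabla\Psi}^2-\nu$;
\item[(H3)] $\norm{\nabla\Phi}^2+\norm{\nabla\Psi}^2\ge1/C_0$ wherever $\Phi\ge C_0$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(H4)] Suppose a randomized algorithm queries the values and gradients of $\Phi,\Psi$ at $n$ points per round, for at most $J/8$ rounds. With probability at least $0.9$, all its queries satisfy $\Phi\ge7J/8$.
\end{enumerate}
\end{lemma}

We first deduce the theorem, and then prove the lemma in Sections~\ref{app:pen} and~\ref{app:hard}. Smoothness and (H1) imply $\norm{\nabla\Phi}^2\le2C_0J$. We use two further remarks in both cases.

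\textbf{From (H4) to a lower bound.} We will define $F_\pm,N$ at $\theta=(x,t)\in\R^d\times\R$ as explicit functions of $\Phi(x),\Psi(x),t$. The workers in~\eqref{eq:workers} can then be simulated with the queries in (H4). Suppose that every point with $\Phi(x)\ge7J/8$ misses the target for at least one of $F_+,F_-$.

Consider an algorithm with $T\le J/8-1$ rounds, and count its output as one more query. By (H4), its success probabilities in the two scenarios, averaged over $(\Phi,\Psi)$, sum to at most $1.1$. On some fixed instance it therefore succeeds with probability at most $0.55$. For $J\ge16$, at least $J/16$ rounds are necessary.

\textbf{Rescaling.} Suppose that $F_\pm$ are $C_1$-smooth with $C_1\ge1$. To \emph{rescale by $\omega$} is to replace each $F\in\{F_+,F_-,N\}$ with $\theta\mapsto\omega F(\theta\sqrt{L/(C_1\omega)})$. This multiplies values by $\omega$, squared gradients by $\omega L/C_1$, and smoothness and PL constants by $L/C_1$.

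For $p<q$, let $s_{p,q}$ be a fixed $C^\infty$ function that equals $0$ on $(-\infty,p]$, equals $1$ on $[q,\infty)$, and has positive derivative on $(p,q)$.

\subsection{Non-convex case}

Let $\nu=1/(8C_0)$ and $\ell^2=1/(8C_0\delta)$. Put $\psi_+(t)=\ell^2\cos(t/\ell)$ and $\psi_-(t)=\ell^2\sin(t/\ell)$, and define
\[
N=\Phi(x)+\Psi(x),\qquad F_\pm=N+s_{1/4,1/2}\big(\Phi(x)/J\big)\,\psi_\pm(t).
\]
We require $J\ge\max\{16C_0,\ 8\ell^2\max s'_{1/4,1/2}\}$.

\textbf{Regularity.} We have $|\psi_\pm|\le\ell^2$, $|\psi_\pm'|\le\ell$ and $|\psi''_\pm|\le1$. Hence $F_\pm-N$ has smoothness constant $O(\ell^2/J+\ell/\sqrt J+1)$, and $F_\pm$ is $C_1$-smooth for an absolute $C_1$. Also $F_\pm(0)-\min F_\pm\le J+2\ell^2\le2J$.

\textbf{Dissimilarity.} Where $\Phi\le J/4$, we have $\nabla F_\pm=\nabla N$. Elsewhere (H2) and (H3) give
\[
\norm{\nabla N}^2\ge\norm{\nabla\Phi}^2+\tfrac34\norm{\nabla\Psi}^2-2\nu\ge\tfrac12\big(\norm{\nabla\Phi}^2+\norm{\nabla\Psi}^2\big)\ge\frac1{2C_0}.
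\]
There $\nabla_xF_\pm=\nabla_xN+e\nabla\Phi$ with $|e|\le1/8$, and $|\partial_tF_\pm|\le\ell$. Using $\norm{\nabla\Phi}\le\sqrt2\norm{\nabla N}$ and $\delta\le1/8$, we obtain
\begin{align*}
\norm{\nabla F_\pm}^2-\norm{\nabla F_\pm-\nabla N}^2&=\norm{\nabla N}^2+2e\ip{\nabla_xN}{\nabla\Phi}\ge\tfrac12\norm{\nabla N}^2,\\
\delta\norm{\nabla F_\pm}^2&\le2\delta\norm{\nabla N}^2+\delta\ell^2\le\tfrac12\norm{\nabla N}^2 .
\end{align*}
So~\eqref{eq:valid} holds even with $\zeta=0$, and rescaling preserves this.

\textbf{Final step.} Where $\Phi\ge7J/8$, we have $(\partial_tF_+)^2+(\partial_tF_-)^2=\ell^2$. Rescale by $\omega=\Delta/(2J)$. At such points, one of the two squared gradient norms is then at least $L\Delta/(32C_0C_1\delta J)$. This exceeds $\eps$ for $J=\lfloor L\Delta/(64C_0C_1\delta\eps)\rfloor$. The requirement on $J$ holds once $L\Delta/\eps$ exceeds an absolute constant. This proves the first assertion.

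\subsection{PL case}

Fix $M\ge1$ and an integer $J$ with $16C_0M\le J\le M/(4C_0\delta)$. Set
\[
D=\sqrt{MJ},\qquad \lambda=C_0\delta J/M\in[\delta,1/4],\qquad \nu=\lambda^2 .
\]
Let $\sigma$ be a fixed smooth odd function with bounded second derivative such that $0\le\sigma'\le1$, $|\sigma|\le2$, and $\sigma(s)=s$ for $|s|\le3/2$. Define
\begin{gather*}
r_\pm=\Big(\frac{4\Phi(x)}J-3\mp\sigma(t/D)\Big)_+,\qquad w(t)=\frac{(|t|-D)_+^2}{2M},\\
F_\pm=\Psi(x)+w(t)+\frac J{24}r_\pm^2,\qquad N=\Psi(x)+w(t)+\lambda\Phi(x).
\end{gather*}
By symmetry it suffices to treat $F=F_+$. With $\alpha=r_+/3\in[0,1]$,
\[
\nabla_xF=\nabla\Psi+\alpha\nabla\Phi,\qquad \partial_tF=w'+\beta,\qquad \beta=-\frac\alpha4\sqrt{J/M}\,\sigma'(t/D).
\]
If $\alpha>0$, then $\Phi>J/4\ge C_0$ and $t<D$. In particular $\beta w'\ge0$ everywhere.

\textbf{Regularity.} The smoothness constant of $F$ is $O(1)$, since $\norm{\nabla\Phi}^2/J\le2C_0$, $J/D^2\le1$ and $r_+\le3$. Also $\min F=F(0,D)=0$ and $F(0,0)\le J/24$.

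We next check the PL inequality. We have $F-\Psi=w+\frac38J\alpha^2$, $w=\frac M2(w')^2$ and $(\partial_tF)^2\ge(w')^2+\beta^2$. If $|t|\le3D/2$, then $\beta^2=J\alpha^2/(16M)$. Otherwise $(w')^2\ge J/(4M)$. In both cases,
\[
w+J\alpha^2\le CM(\partial_tF)^2 .
\]
By (H2), $\norm{\nabla\Psi}\le\norm{\nabla_xF}+C_0\alpha+\frac12\norm{\nabla\Psi}$. With (H1), this gives $\Psi\le8\norm{\nabla_xF}^2+8C_0^2\alpha^2$. Therefore $F\le CM\norm{\nabla F}^2$. We conclude that $F$ is $C_1$-smooth and $\frac1{C_1M}$-PL for an absolute $C_1\ge1$.

\textbf{Dissimilarity.} Write $A=\norm{\nabla\Phi}^2$ and $W=\norm{\nabla\Psi}^2$. By direct computation and (H2),
\[
\norm{\nabla F-\nabla N}^2=(\alpha-\lambda)^2A+\beta^2,\qquad \norm{\nabla F}^2\ge\alpha^2A+\tfrac34W-2\nu+\beta^2,
\]
and $A\le2C_0^2+W/2$. Since $\delta\le\lambda\le1/4$ and $\beta^2\le\alpha J/M$,
\begin{align*}
(1-\delta)\norm{\nabla F}^2-\norm{\nabla F-\nabla N}^2
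&\ge(\alpha\lambda-\lambda^2)A+\tfrac38W-2\nu-\delta\beta^2\\
&\ge\alpha\big[\lambda(A+W)-\delta J/M\big]-4C_0^2\lambda^2 .
\end{align*}
When $\alpha>0$, the bracket is nonnegative by (H3). So~\eqref{eq:valid} holds with $4C_0^2\lambda^2$ in place of $\zeta^2$.

\textbf{Final step.} Choose
\[
M=\frac L{C_1^2\mu},\qquad J=\Big\lfloor\frac M{400C_0^4C_1}\cdot\frac{\eps_*}{\delta\eps}\Big\rfloor,
\]
and rescale by $\omega=100\eps/J$. The hypotheses of the theorem ensure the conditions on $M$ and $J$. The rescaled losses are $L$-smooth and $\mu$-PL, with initial error at most $100\eps/24\le\Delta$. The additive term in~\eqref{eq:valid} becomes
\[
4C_0^2\lambda^2\cdot\frac{\omega L}{C_1}=400C_0^4C_1\,\delta^2\mu\eps\,\frac JM\le\mu\delta\eps_*=\zeta^2 .
\]
Where $\Phi\ge7J/8$, we have $\max\{r_+,r_-\}\ge1/2$. One of the two errors is then at least $\omega J/96>\eps$. This proves the second assertion.

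\subsection{The corridor penalty}\label{app:pen}

For $y\in\R^J$, define
\[
u_i=(1-y_i)_+,\quad v_i=(y_i-\tfrac12)_+,\quad P_j=\sum_{i\le j}u_i^2,\quad Q_j=\sum_{i>j}v_i^2,\quad m=\max_{0\le j\le J}\min\{P_j,Q_j\}.
\]
The corridor is the set $\{m=0\}$. On it, a coordinate can exceed $1/2$ only if all earlier coordinates are at least $1$. We need to smooth $m$ without creating stationary points and with constants independent of $J$. Let $\rho=1.1$.

\begin{lemma}\label{lem:pen}
There is a $C$-smooth function $\Psi_0$ on $\R^J$ such that:
\begin{enumerate}
\item[(i)] $m\le\Psi_0\le\rho m$ and $\norm{\nabla\Psi_0}^2\ge m/3$;
\item[(ii)] $\partial_i\Psi_0=2\beta_iv_i-2\alpha_iu_i$ with $\alpha_i,\beta_i\in[0,\rho]$, where $\beta_i>0$ only if some $j<i$ has $u_j>0$ and $Q_j\le\rho m$;
\item[(iii)] on the set where $y_j\le1/2$ for all $j\ge t$, $\Psi_0$ depends only on $y_1,\dots,y_{t-1}$.
\end{enumerate}
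\end{lemma}

\begin{proof}
Fix a function $k\ge0$ on the positive quadrant that is smooth away from the origin, homogeneous of degree $-1$, and supported in the sector $\Sigma=\{1/\rho\le P/Q\le\rho\}$. Normalize it so that its integral over $[0,1]^2$ is $1$. Define
\[
\Psi_0=\iint_\Omega k,\qquad \Omega=\bigcup_{j=0}^J\,[0,P_j]\times[0,Q_j].
\]
Property (iii) holds because rectangles with $Q_j=0$ have no area. Since $[0,m]^2\subseteq\Omega$ and $\Omega\cap\Sigma\subseteq[0,\rho m]^2$, we have $m\le\Psi_0\le\rho m$.

Suppose that $m>0$. The region $\Omega$ is bounded by a monotone staircase $V_1,H_1,\dots,V_J,H_J$. The vertical segment $V_j$ goes from $(P_{j-1},Q_{j-1})$ to $(P_{j-1},Q_j)$, and the horizontal segment $H_j$ continues to $(P_j,Q_j)$. The staircase passes through $(m,m)$, so its intersection with $\Sigma$ lies in the box $[m/\rho,\rho m]^2$. That intersection has length $O(m)$, and on it $k=O(1/m)$ and $\norm{\nabla k}=O(1/m^2)$.

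\emph{First derivatives.} Regard $\Psi_0$ as a function of the independent variables $a_i=u_i^2$ and $b_i=v_i^2$. It is homogeneous of degree $1$, and smooth where $m>0$. Slicing $\Omega$ horizontally or vertically gives
\[
\alpha_i:=\frac{\partial\Psi_0}{\partial a_i}=\sum_{j>i}\int_{V_j}k,\qquad \beta_i:=\frac{\partial\Psi_0}{\partial b_i}=\sum_{j<i}\int_{H_j}k .
\]
The segments $V_j$ sweep non-overlapping ranges of the slope $Q/P$. By homogeneity,
\[
\alpha_i\le\int_0^\infty k(1,s)\,ds=\iint_{[0,1]\times[0,\infty)}k\le\rho .
\]
Likewise $\beta_i\le\rho$. This proves (ii) where $m>0$.

\emph{Smoothness.} Let $I=\{i:P_i\le\rho m\}$ and $I'=\{i:Q_{i-1}\le\rho m\}$, so that
\begin{equation}\label{eq:mass}
\sum_{i\in I}u_i^2\le\rho m,\qquad\sum_{i\in I'}v_i^2\le\rho m .
\end{equation}
Differentiating again,
\begin{gather*}
\frac{\partial\alpha_i}{\partial a_l}=\sum_{j>\max\{i,l\}}\int_{V_j}\partial_Pk,\qquad
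\frac{\partial\beta_i}{\partial b_l}=\sum_{j<\min\{i,l\}}\int_{H_j}\partial_Qk,\\
\frac{\partial\alpha_i}{\partial b_l}=\mathbf 1_{l>i}\,k(P_{l-1},Q_{l-1})+\sum_{i<j<l}\int_{V_j}\partial_Qk .
\end{gather*}
All these are $O(1/m)$. Every first or second derivative involving $a_i$ with $i\notin I$, or $b_i$ with $i\notin I'$, vanishes. By the chain rule and~\eqref{eq:mass}, the Hessian in $y$ satisfies, almost everywhere on $\{m>0\}$ and for all unit vectors $z$,
\[
|z^\top\nabla^2\Psi_0\,z|\le4\rho+\frac Cm\Big(\sum_{i\in I}u_i|z_i|+\sum_{i\in I'}v_i|z_i|\Big)^2\le C .
\]
Also $\norm{\nabla\Psi_0}\le C\sqrt m$. Since $\sqrt m$ is $1$-Lipschitz in $y$, the gradient exists, vanishes and is continuous at points with $m=0$. We set $\alpha_i=\beta_i=0$ there. It follows that $\Psi_0$ is $C$-smooth on $\R^J$.

\emph{Gradient lower bound.} Let $K=\{i:\alpha_i>0\text{ and }\beta_i>0\}$. For $i\in K$, both $V_i$ and $H_i$ lie between two points of the staircase in $\Sigma$, hence inside the box. So $\sum_Ka_i$ and $\sum_Kb_i$ are at most $(\rho-1/\rho)m$, and
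\[
\sum_{i\in K}(a_i\alpha_i+b_i\beta_i)\le2(\rho^2-1)m\le m/2 .
\]
By Euler's identity, the same sum over all $i$ equals $\Psi_0\ge m$. For $i\notin K$, the derivative $\partial_i\Psi_0$ has at most one nonzero term. Cauchy--Schwarz and~\eqref{eq:mass} now give
\[
\frac m2\le\sum_{i\notin K}(u_i^2\alpha_i+v_i^2\beta_i)\le\frac12\norm{\nabla\Psi_0}\sqrt{2\rho m},
\]
which completes (i).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

\textbf{Step 1: a pair on $\R^J$.} With the conventions $y_0=3$ and $y_{J+1}=0$, define
\begin{gather*}
\varphi_j=\big(1-s_{1,2}(y_{j-1})\,s_{-2,3}(y_j)\big)\big(1-s_{1/2,3}(y_j)\big)\big(1-s_{1/2,1}(y_{j+1})\big),\\
\Phi_1=\sum_{j=1}^J\varphi_j,\qquad \Psi_1=\Psi_0+\sum_{j=1}^J(-y_j-\tfrac12)_+^2 .
\end{gather*}
Both functions are $C$-smooth, $0\le\Phi_1\le J$, and $\Psi_1(0)=0$. Every $\varphi_j$ is nonincreasing in each coordinate, and $\partial_i\Phi_1=0$ when $y_i\ge3$. Where $y_j<-1/2$ we have $\partial_j\Psi_0\le0$, so the two parts of $\nabla\Psi_1$ do not cancel. Hence
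\begin{equation}\label{eq:p1}
m\le\Psi_1\le C\norm{\nabla\Psi_1}^2 .
\end{equation}
We prove three further properties.

\emph{(A) $\norm{\nabla\Phi_1}^2\le C(1+m)$.} For $2\le j<J$, the gradient of $\varphi_j$ vanishes if $y_{j+1}\ge1$, and also if $y_{j-1},y_j,y_{j+1}\le1/2$. It is bounded and Lipschitz, so
\[
\norm{\nabla\varphi_j}\le C\min\{1,\ u_{j+1},\ v_{j-1}+v_j+v_{j+1}\}.
\]
Let $l$ be the first index with $Q_l\le m$. If $l\ge1$, then $P_{l-1}\le m$. Use the second bound for $j\le l-2$ and the third for $j\ge l+2$. At most five terms remain, including $j=1$ and $j=J$, and each has a bounded gradient. Each coordinate occurs in at most three terms, so (A) follows.

\emph{(B) $\ip{\nabla\Phi_1}{\nabla\Psi_1}\ge-C\norm{\nabla\Psi_1}^2$.} If $\rho m\ge1/4$, this follows from (A) and~\eqref{eq:p1}. Otherwise, take $i$ with $\beta_i>0$. Lemma~\ref{lem:pen}(ii) gives $j<i$ with $y_j<1$ and $Q_j<1/4$, so $y_{i-1}<1$ and $y_i<1$. Then $s_{1,2}(y_{i-1})=s_{1,2}'(y_i)=0$, which implies $|\partial_i\Phi_1|\le Cv_i$. Only these indices can contribute negatively to the inner product. It is therefore at least $-C\sum_{\beta_i>0}v_i^2\ge-C\rho m$, and~\eqref{eq:p1} gives (B).

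\emph{(C) If $\Phi_1\ge3$, then $\norm{\nabla\Phi_1}+\norm{\nabla\Psi_1}\ge1/C$.} By~\eqref{eq:p1}, we may assume that $m$ is below a small absolute constant and that all $y_j\ge-1$. Let $l\in\{0,\dots,J\}$ be the last index with $y_l\ge3/4$. If $l=J$, then $Q_{J-1}\ge1/16>m$, so $P_{J-1}\le m$. As $\varphi_j\le Cu_{j+1}^2$ for $j<J$, this would give $\Phi_1\le2+Cm<3$. Hence $l<J$, and $y_j<3/4$ for all $j>l$. If $y_l\le2$, differentiating the second factor of $\varphi_l$ gives $\partial_l\Phi_1\le-1/C$. If $y_l>2$, differentiating the first factor of $\varphi_{l+1}$ gives $\partial_{l+1}\Phi_1\le-1/C$.

\textbf{Step 2: rotation and confinement.} Let $\xi_1,\dots,\xi_J$ be a uniformly random orthonormal family in $\R^d$, and set $y_j=\ip{\xi_j}x$. For a radius $r\ge2\sqrt J$, let $\chi(x)=1-s_{2,3}(\norm x/r)$ and $\Gamma(x)=C'(\norm x-r)_+^2$, where $C'\ge1$ is a large absolute constant. Define
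\[
\Phi=J-\chi\cdot\big(J-\Phi_1(y)\big),\qquad \Psi_2=\chi\,\Psi_1(y)+\Gamma .
\]
Both functions are $C$-smooth, because $\norm{\nabla\Phi_1}\le C\sqrt J$, $\Psi_1\le C\norm x^2$ and $\norm{\nabla\Psi_1}\le C\norm x$.

Where $\norm x\ge2r$, the choice of $C'$ ensures $\norm{\nabla\Psi_2}\ge\norm x$. There $\Psi_2\le C\norm{\nabla\Psi_2}^2$ and $\norm{\nabla\Phi}\le C\sqrt J\le C\norm{\nabla\Psi_2}$.

Where $\norm x\le2r$, we have $\chi=1$. A negative $\partial_i\Psi_1$ requires $y_i<1$, and a positive one requires $y_i>1/2$. With the sign properties of $\Phi_1$, this yields
\[
\ip{\nabla\Psi_1}{y}\ge-\sqrt J\norm{\nabla\Psi_1},\qquad \ip{\nabla\Phi_1}y\ge-3\sqrt J\norm{\nabla\Phi_1}.
\]
The vector $\nabla\Gamma$ is a nonnegative multiple of $x$ and vanishes for $\norm x\le r$. Taking gradients in $x$, we deduce
\[
\norm{\nabla\Psi_2}^2\ge\tfrac12\big(\norm{\nabla\Psi_1}^2+\norm{\nabla\Gamma}^2\big),\qquad
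\ip{\nabla\Phi}{\nabla\Gamma}\ge-\frac{3\sqrt J}r\norm{\nabla\Phi}\norm{\nabla\Gamma}.
\]

Combining the two regions with Step 1, we have everywhere
\[
\Psi_2\le C\norm{\nabla\Psi_2}^2,\qquad\norm{\nabla\Phi}\le C(1+\norm{\nabla\Psi_2}),\qquad\ip{\nabla\Phi}{\nabla\Psi_2}\ge-C\norm{\nabla\Psi_2}^2-\frac{C\sqrt J}r,
\]
and $\norm{\nabla\Phi}+\norm{\nabla\Psi_2}\ge1/C$ wherever $\Phi\ge3$. Let $\Psi$ be a sufficiently large absolute multiple of $\Psi_2$, and then take $r$ large in terms of $J$ and $\nu$. This gives (H1)--(H3).

\textbf{Step 3: the directions stay hidden.} Suppose that $|y_j|<1/2$ for all $j\ge t$. Then $\varphi_j=1$ for $j>t$, so $\Phi\ge J-t$. By Lemma~\ref{lem:pen}(iii), near such a point $\Phi$ and $\Psi$ are unchanged if we replace $y_{t+1},\dots,y_J$ by $0$. Both conclusions also hold where $\norm x>3r$.

Consider an auxiliary execution in which round $t$ is answered with these truncated functions. A query $x$ in round $t$ then depends only on the algorithm's randomness and on $\xi_1,\dots,\xi_{t-1}$. Conditionally on these, each $\xi_j$ with $j\ge t$ is a uniform unit vector in a subspace of dimension $d-t+1$. By Markov's inequality,
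\[
\Pr\big(\norm x\le3r,\ |\ip{\xi_j}x|\ge1/2\big)\le\frac{36r^2}{d-J}.
\]
There are at most $nJ^2$ such events. For large $d$, none of them occurs with probability at least $0.9$. In that case, by induction on the round, the true execution coincides with the auxiliary one. Every query in a round $t\le J/8$ then satisfies $\Phi\ge7J/8$. This proves (H4). \qed

\section{Proofs of Propositions~\ref{prop:dich} and~\ref{prop:pair} and Theorem~\ref{th:upper}: Upper Bounds}\label{app:upper}

\subsection{Preliminaries}

Put $y_i=\frac fhx_i$. For any set $A$ of workers and any vector $u$, define
\[
\nu(A)=\frac{|A|}f,\qquad g(A)=\frac1f\sum_{i\in A}y_i,\qquad E_u(A)=\frac1f\sum_{i\in A}\norm{y_i-u}^2,\qquad E(A)=E_0(A).
\]
This extends the earlier definition of $g$. We repeatedly use Cauchy--Schwarz in the form
\begin{equation}\label{eq:cs}
\norm{g(A)-\nu(A)u}^2\le\nu(A)E_u(A).
\end{equation}
Since $f/h\le\kappa$ and $1+B^2\le h/f$, every consistent $S$ satisfies
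\begin{equation}\label{eq:energy}
E(S)\le\zeta^2+\norm{g(S)}^2 .
\end{equation}
For consistent $S,S'$, applying~\eqref{eq:cs} to $S\setminus S'$ and $S'\setminus S$ gives
$\norm{g(S')-g(S)}\le\sqrt{\dist(S,S')}\,(\norm{g(S)}+\norm{g(S')}+2\zeta)$. Consequently,
\begin{equation}\label{eq:near}
\norm{g(S')-g(S)}\le4\sqrt{\dist(S,S')}\,\big(\norm{g(S)}+\zeta\big)\qquad\text{if }\dist(S,S')\le1/4 .
\end{equation}

Two consistent sets $S_1,S_2$ partition the workers into $I=S_1\cap S_2$, the sets $P_j=S_j\setminus I$ for $j=1,2$, and a remainder $Z$. We have $\nu(P_j)+\nu(Z)=1$. Let $u_j=g(S_j)$ and $r_j=\zeta^2+2\ip{u_j}{g(I)}$. Expanding the squares and using~\eqref{eq:energy},
\begin{equation}\label{eq:key}
E_{u_j}(P_j)+E(I)+\nu(Z)\norm{u_j}^2=E(S_j)-\norm{u_j}^2+2\ip{u_j}{g(I)}\le r_j .
\end{equation}
Also $\norm{u_j-g(I)}^2=\norm{g(P_j)}^2\le E(S_j)$, which gives
\begin{equation}\label{eq:core}
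\norm{g(I)}^2\le r_j .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:dich}}

Choose $\gamma$ sufficiently small in terms of $\eta$, then $\omega$ sufficiently small in terms of $\gamma$, and set $c=\omega^2$. Let $S_1$ be a consistent set maximizing $\norm{g(S_1)}$. If there is none, or if $\norm{g(S_1)}\le\zeta/c$, then (a) is vacuous. Otherwise, rescale the messages and $\zeta$ so that $e=g(S_1)$ is a unit vector and $\zeta<c$. Every consistent $S$ now has $\norm{g(S)}\le1$ and $E(S)\le2$.

\textbf{Step 1: a direction or an opposing set.} Complete $e$ to an orthonormal basis. For a basis vector $b$ and a consistent $S$, consider the interval with center $\ip b{g(S)}$ and radius $(\frac1f\sum_{i\in S}\ip b{y_i}^2)^{1/2}$. The intervals of $S$ and $S'$ both contain $\ip b{g(S\cap S')}$. So the smallest right endpoint lies in all the intervals. Take it as the coordinate of a vector $z$ along $b$. Then $\norm{z-g(S)}^2\le E(S)$, and~\eqref{eq:energy} gives
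\[
2\ip z{g(S)}\ge\norm z^2-\zeta^2\qquad\text{for all consistent }S .
\]
If $\ip ez\ge\omega$, then $v=z/\norm z$ satisfies $\ip v{g(S)}\ge\omega/4$, and (a) holds. Otherwise, let $S_2$ attain the smallest right endpoint along $e$. For the partition defined by $S_1,S_2$, we then have $\ip e{g(I)}<\omega$.

\textbf{Step 2: the messages form three clusters.} Write $u=g(S_2)$. By~\eqref{eq:key} and~\eqref{eq:core},
\[
E_e(P_1)+E(I)+\nu(Z)\le3\omega,\qquad\norm{g(I)}^2\le3\omega,\qquad E_u(P_2)=O(\sqrt\omega).
\]
Let $S$ be any consistent set, and put $a=\nu(S\cap P_1)$ and $b=\nu(S\cap P_2)$. Apply~\eqref{eq:cs} to $S\cap P_1$, $S\cap P_2$, $S\cap Z$ and $I\setminus S$, each of which has at most $f$ elements. This gives the first of the relations
\begin{equation}\label{eq:model}
g(S)=ae+bu+O(\omega^{1/4}),\qquad\dist(S,S_2)\le a+3\omega .
\end{equation}
The second holds because $S\setminus S_2\subseteq P_1\cup Z$. Similarly, $E(S)\ge a+b\norm u^2-O(\omega^{1/4})$. Substituting in~\eqref{eq:energy} and using $b^2\le b$,
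\begin{equation}\label{eq:ab}
a(1-a)\le2ab\ip eu+O(\omega^{1/4}).
\end{equation}
We distinguish three cases, writing $\hat u=u/\norm u$ in the last two.

\textbf{Case 1: $\omega\norm u\le\zeta$.} Here $\norm u\le\omega$. If $a\le1/5$, then~\eqref{eq:near} gives $\norm{g(S)}\le3\norm u+2\zeta\le\zeta/c$. If $a>1/5$, then~\eqref{eq:model} gives $\ip e{g(S)}\ge1/10$. So (a) holds with $v=e$.

\textbf{Case 2: $\zeta<\omega\norm u$ and $\ip e{\hat u}\ge-1+\gamma$.} Let $w=e+\hat u$, so that $\ip we=\ip w{\hat u}\ge\gamma$ and $\norm w\le2$. If $a\ge\gamma^3$, then~\eqref{eq:model} gives $\ip w{g(S)}\ge\gamma^4/2$. If $a<\gamma^3$, then~\eqref{eq:near} gives $\norm{g(S)-u}=O(\gamma^{3/2})\norm u$, and so $\ip w{g(S)}\ge\gamma\norm{g(S)}/2$. Thus (a) holds with $v=w/\norm w$.

\textbf{Case 3: $\zeta<\omega\norm u$ and $\ip e{\hat u}<-1+\gamma$.} We prove (b). By~\eqref{eq:ab}, both $a(1-a)$ and $ab\norm u$ are $O(\omega^{1/4})$. If $a\le1/2$, then $\dist(S,S_2)=O(\omega^{1/4})\le\eta$.

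Suppose that $a>1/2$. Then $g(S)=e+O(\omega^{1/4})$, so $e'=g(S)/\norm{g(S)}$ satisfies $\ip{e'}u\le-(1-2\gamma)\norm u$. By~\eqref{eq:cs} and~\eqref{eq:energy},
\[
\ip{e'}{g(S\cap S_2)}\ge\norm{g(S)}-\sqrt{E(S)}\ge-\zeta .
\]
Since $g(S_2\setminus S)=u-g(S\cap S_2)$, we get $\norm{g(S_2\setminus S)}\ge(1-3\gamma)\norm u$. Hence
\[
E(S\cap S_2)\le E(S_2)-\norm{g(S_2\setminus S)}^2\le7\gamma\norm u^2 .
\]
The same argument applies to $S_1$ itself and gives $\norm{g(P_2)}\ge(1-3\gamma)\norm u$. Therefore
\[
\norm{g(P_2\setminus S)}\ge\big(1-3\gamma-\sqrt{7\gamma}\big)\norm u .
\]
As $E(S_2)\le(1+\omega^2)\norm u^2$, \eqref{eq:cs} forces $\nu(P_2\setminus S)\ge1-O(\sqrt\gamma)$. The sets $S$ and $S_1$ each omit exactly $f$ workers, and both omit $P_2\setminus S$. So $\dist(S,S_1)=O(\sqrt\gamma)\le\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:pair}}

Use the partition defined by $S_1,S_2$, and let $\eta_0$ be sufficiently small. Put
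\[
s=\norm{u_1+u_2}+\zeta,\qquad U=\norm{u_1},\qquad w=g(S')-u_1,\qquad\omega=\eta_0^{1/4}s .
\]
It suffices to prove that $\norm w=O(\omega)$. If $U\le\eta_0^{-1/4}s$, this follows from~\eqref{eq:near}. Assume otherwise. Then $s^2\le\omega U$, and~\eqref{eq:near} gives $\norm w\le8\sqrt{\eta_0}\,U\le U/2$.

Averaging~\eqref{eq:core} over $j$ gives $\norm{g(I)}^2\le\zeta^2+\norm{u_1+u_2}\norm{g(I)}$, so $\norm{g(I)}\le s$. Thus $r_1+r_2\le2s^2$, and both terms are nonnegative. By~\eqref{eq:key},
\begin{equation}\label{eq:res}
E_{u_1}(P_1),\ E_{u_2}(P_2),\ E(I),\ \nu(Z)U^2\le2s^2,\qquad E(S_1)\ge U^2-2s^2 .
\end{equation}
Let $X=S'\setminus S_1\subseteq P_2\cup Z$ and $Y=S_1\setminus S'\subseteq P_1\cup I$, so that $w=g(X)-g(Y)$. Define the additive set function $q(A)=E(A)-2\ip{u_1}{g(A)}$. Inequality~\eqref{eq:energy} for $S'$ and the last bound in~\eqref{eq:res} give
\begin{equation}\label{eq:q}
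q(X)-q(Y)\le\norm w^2+3s^2 .
\end{equation}
Put $a=\nu(Y\cap P_1)$, $b=\nu(X\cap P_2)$ and $z=\norm{g(X\cap Z)}$. Since $\nu(X)=\nu(Y)\le\eta_0$, \eqref{eq:cs} and~\eqref{eq:res} imply
\[
g(Y\cap P_1)=au_1+O(\omega),\qquad g(Y\cap I)=O(\omega),\qquad g(X\cap P_2)=-bu_1+O(\omega).
\]
In particular $\norm w\le(a+b)U+z+O(\omega)$. The four parts of $q(X)-q(Y)$ satisfy
\begin{align*}
q(Y\cap P_1)&=E_{u_1}(Y\cap P_1)-aU^2\le-aU^2+O(\omega U), & q(Y\cap I)&\le O(\omega U),\\
q(X\cap P_2)&\ge-2\ip{u_1}{g(X\cap P_2)}\ge2bU^2-O(\omega U), & q(X\cap Z)&\ge Uz-O(\omega U).
\end{align*}
The last bound uses $3Uz\le3U\sqrt{\nu(Z)E(X\cap Z)}\le E(X\cap Z)+\frac94\nu(Z)U^2$. Substituting in~\eqref{eq:q} and dividing by $U$,
\[
\norm w\le(a+b)U+z+O(\omega)\le\frac{\norm w^2}U+O(\omega)\le\frac{\norm w}2+O(\omega).
\]
Hence $\norm w=O(\omega)$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

We first analyze the subroutine.

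\begin{lemma}\label{lem:descend}
Let $\cC,\cC'$ have diameter at most $\eta_0$, and let $\tau>0$ satisfy $\tau^2\ge2\zeta^2$. Suppose that $A\in\cC$ and $A'\in\cC'$ remain plausible throughout $\textsc{Descend}(\cC,\cC',\tau)$. Suppose also that $\frac12(g(A)+g(A'))=\nabla F(\theta)$ in every round, where $F$ is $L$-smooth and $\mu$-PL with $F(\theta_0)-\min F\le\Delta$. Then some round has $\norm{\nabla F(\theta)}\le\tau$ and $\norm p\le2\tau$.
\end{lemma}
\begin{proof}
Applying Proposition~\ref{prop:pair} to each of the two selected sets gives $\norm{p-\nabla F}\le\frac12(\norm{\nabla F}+\zeta)$. So $\norm{\nabla F}\le\tau$ implies $\norm p\le2\tau$. In a round with $\norm{\nabla F}>\tau$, smoothness gives
\[
F(\theta)-F(\theta-p/L)\ge\frac{\norm{\nabla F}^2-\norm{p-\nabla F}^2}{2L}\ge\frac{\norm{\nabla F}^2-\zeta^2}{4L}\ge\frac{\norm{\nabla F}^2}{8L}.
\]
Suppose that all rounds were of this kind. By the PL inequality, the error would be at most $\tau^2/\mu$ after $\lceil\frac{4L}\mu\ln_+\frac{\mu\Delta}{\tau^2}\rceil$ rounds. Each of the remaining $\lceil8L/\mu\rceil$ rounds would reduce it by more than $\tau^2/(8L)$, which is impossible.
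\end{proof}

If $\delta>c^2$, both assertions of the theorem follow from~\eqref{eq:dgd}. Assume that $\delta\le c^2$.

\textbf{Phase 1.} We show by induction that $\loss_\cH(\theta_t)-\min\loss_\cH\le\Delta_t$. Let $\tau_t=\sqrt{\mu\Delta_t}$. While $\Delta_t>\eps\ge\eps_*$, we have $\tau_t>\zeta/\sqrt\delta\ge\zeta/c$.

If $\norm{\nabla\loss_\cH(\theta_t)}\ge\tau_t$, then alternative (a) applies to $\cH$. The step decreases the loss by at least $c^2\tau_t^2/(2L)=\Delta_t-\Delta_{t+1}$. Otherwise, the error is at most $\Delta_t/2$ by the PL inequality, and the step increases it by at most $(c+c^2/2)\tau_t^2/L$. Since $c\le1/4$ and $\mu\le L$, the new error is again at most $\Delta_{t+1}$.

Phase 1 thus takes $O(\frac L\mu\ln\frac{2\Delta}\eps)$ rounds. It either returns a point with error at most $\eps$, or produces two families of diameter at most $\eta_0$, one of which contains $\cH$. Phase 2 makes at most two calls to the subroutine, each of $O(\frac L\mu\ln\frac{2\Delta}{\delta\eps})$ rounds.

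\textbf{Phase 2, PL case.} Apply Lemma~\ref{lem:descend} with $A=A'=\cH$ to a call whose family contains $\cH$. Some broadcast point has $\norm{\nabla\loss_\cH}\le\tau$, and there~\eqref{eq:agg} gives $\norm R\le2\tau+\zeta\le3\tau$. At the selected point, \eqref{eq:agg} then yields
\[
\norm{\nabla\loss_\cH}\le3\tau+\zeta+\sqrt{1-\delta}\,\norm{\nabla\loss_\cH},\qquad\text{so}\qquad\norm{\nabla\loss_\cH}\le8\tau/\delta .
\]
By the PL inequality, the error at that point is at most $32\tau^2/(\mu\delta^2)=\max\{64\eps_*/\delta,\ \eps\}$. If this exceeds $\eps$, then by~\eqref{eq:dgd} the final run of robust D-GD brings the error to at most $\eps_*/2+\eps/2\le\eps$. This proves the first assertion.

\textbf{Phase 2, strongly convex case.} The condition $\eps\ge16\eps_*$ means that $\tau^2\ge2\zeta^2$. A family containing $\cH$ never runs out of plausible sets. So one call completes, and $\cH$ belongs to one of its two families.

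Take a set from each family that is plausible in the last round of this call, and let $F_1,F_2$ be functions witnessing their plausibility. The average $F=(F_1+F_2)/2$ is $L$-smooth and $\mu$-strongly convex, with initial error at most $\Delta$. This is the only step that needs convexity, since an average of $\mu$-PL functions need not be $\mu$-PL. By Lemma~\ref{lem:descend}, $\norm p\le2\tau$ at the returned point.

Let $S,S'$ be the sets selected in that round, named so that $S$ is in the same family as $\cH$. Proposition~\ref{prop:pair} gives
\[
\norm{g(\cH)+g(S')}\le4\tau+\tfrac14(4\tau+\zeta)\le\tfrac{21}4\tau .
\]
Inequality~\eqref{eq:agg} can be rewritten as $\delta\norm{g(A)}^2\le\zeta^2+2\ip R{g(A)}-\norm R^2$ for consistent $A$. Adding it for $A=\cH$ and $A=S'$,
\[
\delta\norm{g(\cH)}^2\le2\zeta^2+2\ip R{g(\cH)+g(S')}-2\norm R^2\le2\zeta^2+\tfrac12\norm{g(\cH)+g(S')}^2\le16\tau^2 .
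\]
By the PL inequality, the error at the returned point is at most $8\tau^2/(\mu\delta)=\eps$. This proves the second assertion. \qed

\end{document}
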